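\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\begin{IEEEproof}[#1]}{\end{IEEEproof}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\h}{\mathsf h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On the Tightness of Random Coding for the Binary Symmetric Channel Between the Critical Rate and Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between the critical rate and capacity, the random coding and sphere packing bounds determine the smallest error probability on the binary symmetric channel up to a constant factor. We determine this factor. For every crossover probability in $(0,1/2)$ and every rate strictly inside this range, the error probability of an optimal code is $1+o(1)$ times that of the uniform random ensemble. The converse rests on a covering inequality: if a binary code has minimum distance linear in the blocklength, then Hamming balls around its codewords, of relative radius $\delta\in(0,1/2)$ and total density $\lambda$, miss at least a fraction $\mathrm e^{-\lambda}-o(1)$ of the space. Below capacity, expurgation removes the distance assumption. At rates strictly between capacity and one bit, the inequality gives the exact asymptotics of the largest probability of correct decoding among codes with linear minimum distance.
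\end{abstract}

\section{Introduction}
Consider the binary symmetric channel (BSC) with crossover probability $p\in(0,1/2)$. Logarithms are natural, and $h_{\rm b}$ and $D(\cdot\|\cdot)$ denote binary entropy and divergence. For a rate $R\in(0,\log2)$, let $\delta\in(0,1/2)$ solve $R=\log2-h_{\rm b}(\delta)$, and put
\begin{equation}
\theta:=\frac{1-\delta}{\delta},\qquad \omega:=\frac{1-p}{p},\qquad \eta:=\frac{\log\omega}{\log\theta}.
\end{equation}
The capacity $C(p)$ corresponds to $\eta=1$, and the critical rate $R_{\rm cr}$ to $\eta=2$.

Write $p_{\rm e}^\star(n,R)$ for the least average error probability of a length-$n$ code with at least $\mathrm e^{nR}$ codewords. Elias \cite{Elias} showed that random coding and sphere packing agree in order for $R_{\rm cr}<R<C(p)$:
\begin{equation}
p_{\rm e}^\star(n,R)=\Theta\big(n^{-\eta/2}\mathrm e^{-nD(\delta\|p)}\big);
\label{eq:Elias}
\end{equation}
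see also \cite{Gallager}. Dobrushin \cite{Dobrushin} and Altu\u{g} and Wagner \cite{AW} found the order for wider classes of symmetric channels. The performance of the random ensemble is known up to a factor $1+o(1)$ \cite{Dobrushin,Honda}, and it exceeds the sphere packing bound by a factor that does not tend to one.

Above capacity, $1-p_{\rm e}^\star(n,R)$ has exponent $D(\delta\|p)$ \cite{Omura,DK}. Joudeh and Tan \cite{JT} identified a critical rate above capacity and determined where the strong converse exponent keeps its sphere packing form. For the BSC, both of their thresholds equal $\log2$. Cheng and Nakibo\u{g}lu \cite{CN} refined the strong converse by a polynomial prefactor.

On both sides of capacity, therefore, random codes match a hypothetical quasi-perfect code in the exponent. This leaves the question of where optimal codes lie between the two. The meta-converse cannot answer it, since for the BSC it reduces to sphere packing \cite{PPV}. The same gap appears in the constant term of the normal approximation \cite{Moulin,Taricco}, and in the factor $1-1/\mathrm e$ of Barman and Fawzi \cite{BF}. To close it, one must either construct codes whose decoding spheres overlap less than random ones, or prove that no such codes exist. We do the latter.

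\subsubsection*{Contributions}
\begin{itemize}
\item[(i)] We show that $p_{\rm e}^\star(n,R)$ is asymptotic to the error probability of random coding for every $p\in(0,1/2)$ and every $R\in(R_{\rm cr},C(p))$, with no restriction on the code (Theorem~\ref{thm:main}(a)). This determines the factor in \eqref{eq:Elias}.
\item[(ii)] We prove that a code with linear minimum distance covers asymptotically no more of the Hamming space than a random code, at any relative radius in $(0,1/2)$ (Theorem~\ref{thm:cover}).
\item[(iii)] For $R\in(C(p),\log2)$, we find the exact asymptotics of the largest probability of correct decoding among codes of minimum distance at least $d_0n$, for any $d_0\in(0,\delta)$ (Theorem~\ref{thm:main}(b)). We do not remove this restriction above capacity.
\end{itemize}

The main step is to show that, under the distance assumption, the codewords nearest to a uniform word have uncorrelated error patterns. Our tool is an entropy rate along the random walk on the cube, modelled on that of Kaimanovich and Vershik \cite{KV}. The nonnegativity of correlations and the duplication of codewords are suggested by Talagrand's positivity principle \cite{Talagrand} and by Panchenko's proof of ultrametricity \cite{Panchenko}. The passage from stationarity and independent increments to Poisson statistics follows an idea of Liggett \cite{Liggett}; see also \cite{AA}.

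\section{Codewords Near a Uniform Word}
\label{sec:tools}
Let $\mathcal C_n\subseteq\{\pm1\}^n$, and let $\lambda_n(r):=|\mathcal C_n|2^{-n}\sum_{j\le r}\binom nj$ be the total density of the balls of radius $r$. In Sections~\ref{sec:tools} and~\ref{sec:uncorr} we assume that, for some $d_0>0$ and integers $r_n$,
\begin{equation}
d_{\min}(\mathcal C_n)\ge d_0n,\qquad r_n/n\to\delta\in(0,1/2),\qquad \lambda_n(r_n)\to\lambda\in(0,\infty).
\label{eq:standing}
\end{equation}

We fix a free ultrafilter on the blocklengths. \emph{All estimates refer to limits in $n$ along it, taken before any other parameter varies.} An inequality holds almost surely (a.s.) if, for each $\epsilon>0$, the probability that it fails by more than $\epsilon$ has limit zero. Variables $\xi$ are uniformly integrable (UI) if $\lim_n\E[|\xi|;|\xi|>v]\to0$ as $v\to\infty$. We write $\xi_t\gtrsim\xi_t'$ if $\E(\xi_t-\xi_t')^-\to0$ as $t\to\infty$, and $\xi_t\approx\xi_t'$ if $\E|\xi_t-\xi_t'|\to0$. Constants $C,c_0,c_1,\dots$ are positive and depend only on $\delta$ and $d_0$. Constants implied by $O(\cdot)$ may depend on other fixed data.

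Let $U$ be uniform on $\{\pm1\}^n$, and let $y^i$ be $y$ with coordinate $i$ flipped. The \emph{depth} of a codeword $x$ at $y$ is $u(x,y):=d(x,y)-r_n$. With $\theta_n:=(n-r_n)/r_n\to\theta$, log-concavity of the binomial coefficients gives
\begin{equation}
\E\,\#\{x\in\mathcal C_n:u(x,U)=k\}\le\lambda_n(r_n)\,\theta_n^k,\qquad k\in\mathbb Z.
\label{eq:count}
\end{equation}
Put $L(x,y):=u(x,y)\log\theta_n+2\log(2+|u(x,y)|)$ and $S(y):=\sum_x\mathrm e^{-L(x,y)}$. Then $\E S(U)=O(1)$, and one flip changes $L$ and $\log S$ by at most $C$. For a random codeword $X$, a random word $Y$ and an event $\cA$, the Gibbs inequality gives
\begin{equation}
\PP(\cA)\,H(X|Y,\cA)\le\E[L(X,Y)+\log S(Y);\cA].
\label{eq:length}
\end{equation}

At a word $y$ and a coordinate $i$, write $\sigma_x:=x_iy_i$ and $g_x:=\theta^{-\sigma_x}$. Flipping coordinate $i$ multiplies $\theta^{-u(x,y)}$ by $g_x$ and replaces $g_x$ by $1/g_x$. For a tuple $B$ of codewords, let $g_B:=\prod_{x\in B}g_x$. Averages over all coordinates and over a set $\cE$ of coordinates are denoted by $\av\cdot$ and $\av\cdot_{\cE}$. Define
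\begin{equation}
\rho(z,x):=1-\frac{d(z,x)}{2\delta(1-\delta)n},\qquad\tau:=\theta-1.
\end{equation}
If $z$ and $x$ have bounded depth, then, in the limit and for $\varsigma=\pm1$,
\begin{equation}
\av{g_x}=1,\qquad \av{g_x}_{\{\sigma_z=\varsigma\}}=1+\rho(z,x)(\theta^{-\varsigma}-1),\qquad \av{(g_z-1)(g_x-1)}=\frac{\tau^2}{\theta}\rho(z,x).
\label{eq:rho}
\end{equation}
Thus $\rho$ is the correlation coefficient of the two error patterns. Distinct codewords satisfy $\rho\le1-2d_0$.

A \emph{sample} is a sequence of random pairs $(Y,T)$, where $T$ is a tuple of codewords of fixed length, such that $\PP(Y=y)\le K2^{-n}$ for some constant $K$ and the depths of the members of $T$ at $Y$ are UI. Repetitions in $T$ are allowed. We call $K$ and the tail bounds of the depths the \emph{parameters} of the sample. Conditioning on an event of positive limiting probability produces a sample. So does adjoining a \emph{copy} of a member $X$ given some variable $V$ that includes $Y$, that is, a conditionally independent draw from the law of $X$ given $V$.

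We use one fact about copies twice. Let $\cA$ be determined by $(X,V)$, and let $b$ be the probability that two copies both satisfy $\cA$ and lie in a given set of pairs. If we first condition on $\cA$ and then draw two copies, they lie in that set with probability at most
\begin{equation}
\sqrt b\,/\,\PP(\cA).
\label{eq:copy}
\end{equation}
Indeed, the conditional probability $b(V)$ is at most $\PP(\cA|V)^2$, so $b(V)/\PP(\cA|V)\le\sqrt{b(V)}$.

\subsection{Entropy rates}
Given a sample, flip each coordinate of $Y$ independently at rate $1/n$. Let $F_t$ be the Poisson multiset of flips up to time $t$, and $Y_t$ the resulting word. Then $(Y_t,T)$ is a sample with the same $K$. Let $I$ be an independent uniform coordinate. Since $\PP(I\in F_t)\to0$, the values of $\sigma_x$ and $g_x$ at $I$ may be computed at any time. For a subtuple $B$ of $T$, let $P_t$ be the law of $(B,Y_t)$, and set
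\begin{equation}
G^B_t(i):=\frac{P_t(B,Y_t^i)}{P_t(B,Y_t)},\qquad \ell^B_t(i):=-\log G_t^B(i).
\end{equation}
An omitted coordinate argument means $i=I$. For every function $\phi$ and all $t'\ge t$,
\begin{align}
\E[G^B_t\,\phi(B,Y_t,I)]&=\E\,\phi(B,Y_t^I,I),\label{eq:flip}\\
\E[G^B_t\,|\,B,Y_{t'},I]&=G^B_{t'},\label{eq:mart}\\
\E\Big[\frac1t\sum_{i\in F_t}\phi(B,Y_t,i)\,\Big|\,B,Y_t\Big]&=\av{G_t^B\phi}.\label{eq:mecke}
\end{align}
The first identity is a change of variables, and the second holds because flips commute. The third follows from the first and the Mecke formula \cite{LP}, which states that
\begin{equation}
\E\sum_{J\subseteq F_t}\Psi(F_t,J)=(t/n)^k\sum_{J\in[n]^k}\E\,\Psi(F_t+J,J),
\label{eq:Mecke}
\end{equation}
where the left sum runs over ordered $k$-tuples of distinct points of $F_t$. We also use the following form of Pinsker's inequality \cite{Barron}: if $Q>0$, $\E Q=1$ and $\Delta:=-\E\log Q$, then
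\begin{equation}
\E|\log Q|\le\Delta+\sqrt{2\Delta}.
\label{eq:Barron}
\end{equation}

\begin{lemma}\label{lem:rates}
The following hold for every sample and subtuple $B$.
\begin{itemize}
\item[(a)] $G^B_t$ and $\ell^B_t$ are UI, uniformly in $t\ge1$.
\item[(b)] $\E\ell^B_t=\E[G^B_t\log G^B_t]$ decreases to $\h(B):=\lim_{t\to\infty}H(B|Y_t)/t$, and $\ell_t^B$ is Cauchy in $L^1$ as $t\to\infty$.
\item[(c)] If $Z\in B$ and $\phi$ is a function of $(Z,Y_t,i)$ with $|\phi|\le1$, then $t^{-1}\sum_{i\in F_t}\phi(i)\approx\av{G^B_t\phi}\approx\av{g_Z\phi}$. In particular, $G^Z_t\approx g_Z$, $\ell^Z_t\approx-\log g_Z$, and $\h(Z)=\h_1:=(1-2\delta)\log\theta$.
\item[(d)] Let $\xi_t$ be UI, Cauchy in $L^1$, and determined by $T$, $I$ and the walk up to time $t$. Then $\E[\xi_t|B,Y_t,I]$ is Cauchy in $L^1$. The same holds with several independent uniform coordinates in place of $I$.
\end{itemize}
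Parts (a) and (c) are uniform over $\phi$ and over samples with the same parameters.
\end{lemma}
\begin{proof}
\emph{Part (a).} Let $P'$ be the law of $(B,Y_1^I)$. Evaluating at this point,
\[
\ell_1^B\le\log K+\log(P'/P_1)+\log(2^{-n}/P').
\]
By \eqref{eq:mecke}, $P'/P_1$ has mean at most $\E|F_1|^2=2$. The variable $(2^{-n}/P')\prod_{x\in B}(\mathrm e^{-L}/S)$ has mean at most one. Since $L$ and $\log^+S$ are UI, so is $(\ell^B_1)^+$. For $t\ge1$, \eqref{eq:mart} gives $\ell^B_t\le\E[\ell^B_1|B,Y_t,I]$, and $\E\exp(-\ell_t^B)=1$ controls the negative part. Finally, $\E[G^B_t\log G^B_t]=\E\ell^B_t$ by \eqref{eq:flip}, so $G_t^B$ is UI.

\emph{Part (b).} Differentiation gives $\frac{\mathrm d}{\mathrm dt}H(B,Y_t)=\E\ell^B_t$, which is nonincreasing by \eqref{eq:mart}. Moreover, $H(Y_t)$ is within $\log K$ of $n\log2$, and $H(B|Y_t)$ has a finite limit in $n$ by \eqref{eq:length}. The Cauchy property is \eqref{eq:Barron} with $Q=G^B_t/G^B_{t'}$.

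\emph{Part (c).} On $\{|u(Z,Y)|\le u_0\}$, the law of $(Z,Y)$ is dominated by a constant multiple of a finite mixture of laws in which $Z$ is uniform on $\mathcal C_n$ and $Y$ is uniform on a sphere around $Z$. Consider one such law. The points of $F_t$ are a.s.\ distinct. About $\delta t$ of them lie in the set where $Z$ agrees with $Y_t$, and about $(1-\delta)t$ lie in its complement. Given these numbers and $(Z,Y_t)$, they are uniformly placed in the two sets, by permutation symmetry. Chebyshev's inequality gives
\[
t^{-1}\sum_{i\in F_t}\phi(i)\approx\delta\av\phi_{\{\sigma_Z=1\}}+(1-\delta)\av\phi_{\{\sigma_Z=-1\}}=\av{g_Z\phi}.
\]
Let $u_0\to\infty$ and apply \eqref{eq:mecke}. Taking $B=Z$ and $\phi=\operatorname{sign}(G^Z_t-g_Z)$ gives the remaining claims, by (a).

\emph{Part (d).} Approximate $\xi_t$ by a truncation of $\xi_{t_0}$. For $t\ge t_0$, the conditional expectations of this truncation form a bounded reverse martingale, whose increments are orthogonal.
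\end{proof}

The function $\h$ inherits all Shannon inequalities. We write $\h(B|B'):=\h(B,B')-\h(B')$.

\begin{lemma}\label{lem:tuple}
The following hold for every sample.
\begin{itemize}
\item[(a)] $\h(Z'|Z)\ge c_0\,\PP(Z'\ne Z)$ for members $Z,Z'$, where $0<c_0\le\h_1$.
\item[(b)] Almost surely, $0\le\av{g_T}-1\le C^{|T|}\sum\rho(X,X')$, where the sum is over pairs of members of $T$. In particular, $\rho(X,X')\ge0$ a.s.
\end{itemize}
\end{lemma}
\begin{proof}
For $\psi=g_B^{a}$, Jensen's inequality and \eqref{eq:flip} give
\begin{equation}
\h(B)\ge-\E\log\psi-\log\E\psi.
\label{eq:DV}
\end{equation}
For (a), take $\psi=\sqrt{g_Zg_{Z'}}$. Its mean is $1-\frac12\E(\sqrt{g_Z}-\sqrt{g_{Z'}})^2$, and the minimum distance gives the claim. Taking $\psi=g_T$ and using $\h(T)\le|T|\h_1$ gives $\E\av{g_T}\ge1$. This also holds after any conditioning, which proves the lower bound in (b).

For the upper bound, write $T=(Z,B)$ with $B=(X_1,X_2,\dots)$. We claim that a.s.
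\begin{equation}
\av{g_B}_{\{\sigma_Z=1\}}\prod_j\big(1+\tau\rho(Z,X_j)\big)\ge1.
\label{eq:raise}
\end{equation}
Otherwise, after conditioning, the depths lie in $[-u_0,u_0]$, and $\av{g_B}_{\{\sigma_Z=1\}}\le a$ and $\rho(Z,X_j)\le\rho_j$ for constants with $a\prod_j(1+\tau\rho_j)<1$. Obtain $Y'$ by flipping $k$ random coordinates at which $Y$ and $Z$ disagree. Let $S_j$ be the sum of $\theta^{-u(x,Y')}$ over codewords with $\rho(Z,x)\le\rho_j$ and $|u(x,Y')|\le u_0+k$. By \eqref{eq:count} and \eqref{eq:rho}, $\E S_j=O(k)(1+\tau\rho_j)^k$.

Consider $\Xi:=\prod_j\theta^{-u(X_j,Y)}/S_j$. Bound the probability of each value of $(Y,T)$ by $K2^{-n}$, and sum over $Y'$ in place of $Y$. There are $\theta^k$ times as many ways to choose the flips backwards as forwards. Averaging over the backward flips gives at most $a^k\prod_j\theta^{-u(x_j,Y')}/S_j$, whose sum over $B$ is at most $a^k$. The expected number of choices of $Z$, whose depth is at most $u_0-k$, is $O(\theta^{-k})$. Hence $\E\Xi=O(a^k)$. But $\E\log\Xi\ge-k\sum_j\log(1+\tau\rho_j)-O(\log k)$, a contradiction for large $k$.

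Since $\av{g_Zg_B}=\theta\av{g_B}-\tau\av{g_B}_{\{\sigma_Z=1\}}$, inequality \eqref{eq:raise} gives $\av{g_T}-1\le\theta(\av{g_B}-1)+\tau^2\sum_j\rho(Z,X_j)$. Induction completes the proof.
\end{proof}

\subsection{A coordinatewise inequality}
For a sample $(Y,Z,X)$, write $\rho:=\max\{\rho(Z,X),0\}$ and
\begin{equation}
m_t:=\log\frac{G_t^{ZX}}{G^Z_t\,g_X},\qquad \mu_t:=\E[m_t|Z,Y_t,I],\qquad e_t(Z,Y_t,I):=\E[g_X-1|Z,Y_t,I].
\end{equation}
The ratio $G^{ZX}_t/G_t^Z$ compares the posterior laws of $X$ at $Y_t^I$ and at $Y_t$. Therefore
\begin{equation}
\E[\mathrm e^{m_t}|Z,Y_t,I]=1+e_t(Z,Y_t^I,I),\qquad \mu_t\le\E[-\log g_X|Z,Y_t,I].
\label{eq:em}
\end{equation}

\begin{lemma}\label{lem:loop}
Uniformly over samples with the same parameters,
\begin{equation}
m_t\gtrsim-C\qquad\text{and}\qquad\mu_t\gtrsim-\E\big[\log\big(1+\rho(g_Z-1)\big)\,\big|\,Z,Y_t,I\big].
\end{equation}
\end{lemma}
\begin{proof}
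Fix $\epsilon>0$ and a sign $\varsigma$. Let $\cE\subseteq\{\sigma_Z=\varsigma\}$ be determined by $(Z,X,Y_t)$, let $\cE':=\{\sigma_Z=-\varsigma\}$, and let $\Omega$ be the event that both sets have at least $\epsilon n$ elements. By Jensen's inequality, \eqref{eq:mecke}, and the law of large numbers for the uniform points of $F_t$,
\begin{equation}
\av{m_t}_{\cE'}\lesssim\log\av{G^{ZX}_t/(g_Zg_X)}_{\cE'}\approx\log\av{g_X}_{\{\sigma_Z=\varsigma\}}=\log\big(1+\rho(\theta^{-\varsigma}-1)\big).
\label{eq:plain}
\end{equation}

On $\Omega$, draw $J=(j_1,\dots,j_{2k})$ by taking $k$ uniform points from each of $\cE$ and $\cE'$. Let $q_l\le1/\epsilon$ be the density of $j_l$ relative to the uniform law on $[n]$. Let $F':=F_t+J$, and let $Y'$ be the \emph{initial} word $Y$ flipped at $J$. Equivalently, $Y'$ is $Y_t$ flipped at $F'$. The depth of $Z$ is a.s.\ the same at $Y$ and $Y'$. For $T=(Z,X)$ and $\Phi\ge0$ supported on $\Omega$, \eqref{eq:Mecke} gives
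\begin{equation}
\E\,\Phi(T,Y_t,F',J)\le K\,\E\sum_{T}t^{-2k}\sum_{J\subseteq F}\Phi(T,U,F,J)\prod_lq_l(j_l).
\label{eq:change}
\end{equation}
On the right, $F$ is distributed as $F_t$ and is independent of $U$, and $q_l$ is computed from $(T,U)$.

Put $\Lambda_l:=t^{-1}\sum_{i\in F'}q_l(i)/G_t^{ZX}(i)$ and take
\[
\Phi=\mathbf 1_\Omega\,\frac{\mathrm e^{-L(Z,Y')-L(X,Y')}}{S(Y')^2}\prod_l\frac1{\Lambda_l\,G^{ZX}_t(j_l)}.
\]
The right side of \eqref{eq:change} is at most $K$, so $\E[\log\Phi;\Omega]\le K$. By \eqref{eq:mecke}, the part of $\Lambda_l$ coming from $F_t$ has conditional mean one. The part coming from $J$ is $1/t$ times a variable whose $\log^+$ is UI. Hence $\E[\log\Lambda_l;\Omega]\le o(1)$ as $t\to\infty$. Also, $L(X,Y')=L(X,Y)-\sum_l\log g_X(j_l)+O(\log k)$ and $\sum_l\ell^Z_t(j_l)\approx0$. It follows that
\begin{equation}
\E\big[\av{m_t}_{\cE}+\av{m_t}_{\cE'};\Omega\big]\ge-\frac2k\E[\log^+S(Y');\Omega]-O\Big(\frac{\log k}k\Big)-o(1).
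\label{eq:loop}
\end{equation}

We always have $\log S(Y')\le\log S(Y)+Ck$. Take $\cE=\{\sigma_Z=\varsigma,\ m_t<-C'\}$ with $C'$ large. Then \eqref{eq:plain} and \eqref{eq:loop} force $\PP(\Omega)\to0$. Since $m_t$ is UI, this proves the first claim.

Now suppose that $\cE$ depends only on $(Z,Y_t)$. Then \eqref{eq:change} also holds with $T=Z$. By Lemma~\ref{lem:rates}(c), the product $\prod_lt^{-1}\sum_{i\in F'}q_l(i)$ tends in probability on $\Omega$ to $\theta^k\theta^{-k}=1$. Restricting to the event that it is at most two, we obtain
\[
\PP\big(\Omega,\ |u(Z,Y')|\le u_0,\ \mathrm e^{\sqrt k}<S(Y')\le\mathrm e^{k^2}\big)\le2K\big(\nu(\mathrm e^{k^2})-\nu(\mathrm e^{\sqrt k})\big)+o(1),
\]
where $\nu(v):=\lim_n\E[\#\{z:|u(z,U)|\le u_0\};S(U)\le v]$. The function $\nu$ is bounded and nondecreasing, so the difference tends to zero as $k\to\infty$. Together with $\log S(Y')\le\log S(Y)+Ck$, this gives $\E[\log^+S(Y');\Omega]=o(k)$. Thus the left side of \eqref{eq:loop} has nonnegative lower limit. Choose $\cE$ to be the part of $\{\sigma_Z=\varsigma\}$ on which the second claim fails by more than $\epsilon$. Then \eqref{eq:plain} again forces $\PP(\Omega)\to0$.
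\end{proof}

\begin{corollary}\label{cor:loop}
Uniformly over samples with the same parameters,
\begin{align}
e_t&\gtrsim-\tau\,\E[\rho|Z,Y_t]\,\mathbf 1\{\sigma_Z=1\},\label{eq:A1}\\
\PP(X_I\ne Z_I|Z,Y_t,I)&\gtrsim c_1\,\PP(X\ne Z|Z,Y_t).\label{eq:A2}
\end{align}
\end{corollary}
\begin{proof}
Both statements are preserved by finite mixtures and are trivial when $X=Z$. We may therefore assume that $X\ne Z$ and that $\rho$ is constant up to an arbitrarily small error. Lemma~\ref{lem:loop}, the first relation in \eqref{eq:em}, and \eqref{eq:flip} with $G_t^Z\approx g_Z$ give
\[
1+e_t\gtrsim\big(1+\rho(g_Z^{-1}-1)\big)^{-1}.
\]
This implies \eqref{eq:A1}. Since $1+\tau\rho\le\theta-2d_0\tau$, it also implies \eqref{eq:A2} on $\{\sigma_Z=1\}$. On $\{\sigma_Z=-1\}$, the second relation in \eqref{eq:em} gives $\E[\log g_X|Z,Y_t,I]\lesssim\log(\theta-2d_0\tau)$, which implies \eqref{eq:A2} there.
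\end{proof}

\section{Absence of Correlations}
\label{sec:uncorr}
We now show that distinct members of a sample have $\rho=0$. From a correlated pair, we first construct a very weakly correlated pair $(Z,X)$. Many copies of $X$ identify $Z$ with probability bounded away from zero. We then show that no single copy can be the one that makes $Z$ identifiable, which is a contradiction.

\subsection{Weakly correlated pairs}
\begin{lemma}\label{lem:weak}
Suppose that some sample $(Y,Z,X)$ has $Z\ne X$ and $\E\rho(Z,X)>0$. Then for every $\epsilon>0$ there is $\rho_1>0$ with the following property. For every $\zeta>0$, there is a sample $(Y,Z,X)$ with $\rho(Z,X)\in[\rho_1,2\rho_1]$ such that, for every $t\ge0$, a copy $X'$ of $X$ given $(Z,Y_t)$ satisfies
\begin{equation}
\PP\big(\rho(X,X')>\epsilon\rho_1\big)\le\zeta.
\label{eq:weak}
\end{equation}
\end{lemma}
\begin{proof}
Swap $Z$ and $X$ at random to make their law symmetric. Fix an even $k$ with $2\theta(1-c_1)^k\le\epsilon/4$. Given $Y_t$, let $X_{-k},\dots,X_k$ be the stationary reversible Markov chain whose consecutive pairs have the conditional law of $(Z,X)$. Jensen's inequality for the spectral measure of the function $g-1$, together with \eqref{eq:rho}, gives $\E\rho(X_0,X_k)\ge(\E\rho(Z,X))^k$. Hence there are $\rho_1,p_1>0$ such that
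\begin{equation}
\PP\big(\rho(X_0,X_k)\in[\rho_1,2\rho_1]\big)\ge p_1
\label{eq:window}
\end{equation}
for arbitrarily large $t$.

Let $J$ consist of $l$ further independent uniform coordinates, and call the restriction of a codeword to $J$ its \emph{color}. Let $\cA$ be the event that $X_{-k},X_0,X_k$ have three prescribed colors. Given $Y_t$, $J$ and $\cA$, the chain is still Markov. Write $\sigma_j:=\sigma_{X_j}$.

Consider a product of bounded functions, each depending on the color and the sign $\sigma$ of one element of the chain. Its conditional expectation given $(X_j,Y_t,I,J)$ is built by multiplications and by the operation $\phi\mapsto\E[\phi(X)|Z,Y_t,I,J]$. By Lemma~\ref{lem:rates}(d) and symmetry, the resulting function, evaluated at $(Z,Y_t)$, is Cauchy in $L^1$. Consequently, if the chain is formed at time $t$, \emph{replacing $Y_t$ by $Y_{t+s}$ in the conditioning changes such an expectation by $o(1)$ in $L^1$ as $t\to\infty$, uniformly in $s$.}

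Put $a_j:=\E[g_{X_{-k}}-1|X_j,Y_t,I,J,\cA]$. For each value of $J$, apply Corollary~\ref{cor:loop} to the chain conditioned on $\cA$, with $s\to\infty$. Values of $J$ for which $\PP(\cA|J)$ is small contribute little, and the corollary is uniform over the others. By the preceding paragraph, its conclusions transfer to time $t$. For $j\ge0$ and up to $o(1)$, they read
\begin{gather*}
\E[a_j^-;\cA,\sigma_j=-1]=0,\qquad \E[a_0^-;\cA]\le\tau\,\E[\rho(X_{-k},X_0);\cA],\\
\E[a_j^-;\cA,\sigma_{j+1}=\sigma_j]\le(1-c_1)\,\E[a_j^-;\cA].
\end{gather*}
By the Markov property, $a_{j+1}$ is a conditional expectation of $a_j$. Hence, up to $o(1)$,
\[
\E[a_{j+1}^-;\cA]=\E[a^-_{j+1};\cA,\sigma_{j+1}=1]\le\E[a_j^-;\cA,\sigma_{j+1}=1]\le(1-c_1)\,\E[a_j^-;\cA].
\]
Since $\E[a_k;\cA]=0$, \eqref{eq:rho} gives $(\tau^2/\theta)\,\E[\rho(X_{-k},X_k);\cA]\le2\tau\,\E[a_k^-;\cA]$. Therefore
\[
\E[\Delta;\cA]\le o(1),\qquad\Delta:=\rho(X_{-k},X_k)-\frac\epsilon4\rho(X_{-k},X_0).
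\]

The colors estimate $\Delta$ with mean error $O(l^{-1/2})$. Summing over the color triples whose estimate is positive gives $\E\Delta^+\le O(l^{-1/2})+o(1)$. The law of the three colors changes by $o(1)$ if $X_{-k}$ is replaced by a copy of $X_k$ given $(X_0,Y_{t+s})$. So the same bound holds for this copy, uniformly in $s$. Take $l$ and then $t$ large, and condition the sample $(Y_t,X_0,X_k)$ on the event in \eqref{eq:window}. Then \eqref{eq:weak} follows from Markov's inequality and \eqref{eq:copy}.
\end{proof}

\subsection{Stars}
Given a sample $(Y,Z,X)$ and a time $t$, draw independent copies $A=(X_1,\dots,X_N)$ of $X$ given $(Z,Y_t)$. We call the sample $(Y_t,Z,A)$ a \emph{star}, with center $Z$ and leaves $X_j$. Its walk is $(Y_{t+s})_{s\ge0}$.

\begin{lemma}\label{lem:star}
There are $K_0,c_2>0$, depending only on $\delta$ and $d_0$, with the following property. Let $\rho(Z,X)\in[\rho_1,2\rho_1]$ with $\rho_1>0$, and let $N=\lceil K_0/\rho_1\rceil$.
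\begin{itemize}
\item[(a)] For every subtuple $B$ of $A$, $\h(B|Z)-\sum_{X_j\in B}\h(X_j|Z)\to0$ as $t\to\infty$.
\item[(b)] For all large $t$ and all $s$, a copy $Z'$ of $Z$ given $(A,Y_{t+s})$ satisfies $\PP(Z'=Z)\ge c_2$.
\end{itemize}
\end{lemma}
\begin{proof}
A tilde marks the quantities of the star, and $m_{t,j}$ is $m_t$ evaluated at the leaf $X_j$.

\emph{Part (a).} Conditional independence gives the identity
\begin{equation}
\tilde\ell_0^{ZB}=\ell^Z_t+\sum_{X_j\in B}\big(\ell_t^{ZX_j}-\ell^Z_t\big)=\ell_t^Z-\log g_B-\sum_{X_j\in B}m_{t,j}.
\label{eq:factor}
\end{equation}
By Lemma~\ref{lem:rates}, this variable is UI and is within $o(1)$ in $L^1$ of a function of $(Z,B,Y_{t+s},I)$, uniformly in $s$. Its mean is bounded, so $\tilde G_0^{ZB}$ is UI too. Truncation shows that $\tilde G_0^{ZB}$ is within $o(1)$ in $L^1$ of such a function, and hence of its conditional expectation $\tilde G_s^{ZB}$. As in Lemma~\ref{lem:rates}(a), $\tilde\ell_s^{ZB}$ is UI. Thus
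\begin{equation}
\tilde\ell_s^{ZB}\approx\tilde\ell_0^{ZB}\quad\text{uniformly in }s.
\label{eq:persist}
\end{equation}
Taking expectations proves (a).

\emph{Part (b).} Lemma~\ref{lem:loop} gives $\mu_t\gtrsim-2\tau\rho_1\mathbf 1\{\sigma_Z=-1\}$. Put $a:=\delta(1-1/\theta)/4$. By \eqref{eq:em}, \eqref{eq:flip} and \eqref{eq:rho}, up to $o(1)$,
\[
\E\mathrm e^{m_t}=\E[g_Zg_X]\le1+C\rho_1,\qquad \E[\mu_t;\sigma_Z=-1]\le\theta^{-1}\E[e_t;\sigma_Z=1]\le-4a\rho_1.
\]
These bounds have two consequences. First, the event $\mathcal B_t:=\{\sigma_Z=-1,\ \mu_t\le-2a\rho_1\}$ has probability at least $a/\tau-o(1)$. Second, $\E[\mathrm e^{m_t}-1-m_t]\le C\rho_1+o(1)$. Since $m_t\gtrsim-C$, the variable $m_t$ is within $o(1)$ in $L^1$ of a variable with second moment at most $C\rho_1$. The leaves are conditionally independent, so
\begin{equation}
\E\Big|\frac1N\sum_jm_{t,j}-\mu_t\Big|\le C\sqrt{\rho_1/N}+o(1).
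\label{eq:lln}
\end{equation}

The probability $\PP(Z'=Z)$ is nonincreasing in $s$, so let $s$ be large. Since $\h(Z|A)\le\h_1$, \eqref{eq:Barron} gives $\E|\tilde\ell^{ZA}_s-\tilde\ell^A_s|\le C$. By \eqref{eq:factor}--\eqref{eq:lln}, the variable $-(\tilde\ell_s^A+\log g_A)/N$ is within $C\rho_1/\sqrt{K_0}+o(1)$ of $\mu_t$ in $L^1$. This variable depends only on $(A,Y_{t+s},I)$, and $\mu_t$ is Cauchy by Lemma~\ref{lem:rates}(d). Evaluating $\mu_{t+s}$ at the two centers therefore gives
\[
\E\big|\mu_{t+s}(Z)-\mu_{t+s}(Z')\big|\le C\rho_1/\sqrt{K_0}+o(1).
\]
Because $\mu_{t+s}(Z')\gtrsim0$ on $\{\sigma_{Z'}=1\}$, Markov's inequality yields $\PP(\mathcal B_{t'},Z'_I\ne Z_I)\le C/\sqrt{K_0}+o(1)$ for all $t'\ge t+s$. The event $\mathcal B_{t'}$ is determined by $(Z,Y_{t'},I)$. Applying \eqref{eq:A2} to the sample $(Y_{t+s},Z,Z')$ with $t'$ large gives $c_1\PP(\mathcal B_{t'},Z'\ne Z)\le C/\sqrt{K_0}+o(1)$. For large $K_0$, we conclude that $\PP(Z'=Z)\ge a/(2\tau)$.
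\end{proof}

\subsection{Weak side information}
The next lemma shows that a codeword with positive conditional entropy rate cannot be confined to a bounded list by revealing two more codewords, if they depend weakly enough on the others.

\begin{lemma}\label{lem:spread}
There is $c_3>0$, and for all $f>0$ and $N$ there is $\alpha=\alpha(f,N)>0$, with the following property. Let $(Y,Z,B,B')$ be a sample with $|B|\le N$ and $|B'|\le2$. Put $T:=(Z,B)$ and $b_t:=\E[g_{B'}-1|T,Y_t,I]$. Suppose that
\begin{equation}
\h(Z|B)\ge f,\qquad\limsup_{t\to\infty}\E\big[(1+G_t^T)\,b_t^2\big]\le c_3f.
\label{eq:hyp}
\end{equation}
Then there are no lists, determined by $(B,B',Y_t)$ and of size bounded in $n$ and $t$, that miss $Z$ with probability at most $\alpha$ for all large $t$.
\end{lemma}
\begin{proof}
Run the walk for a long time and restart the clock. We may then assume that $\E\ell_0^B\le\h(B)+f/2$, and that $\sup_t\E|b_t-b_0|$ is as small as we wish. Put $G:=G^B_0$. Since $\E[G\log G]\le(N+1)\h_1$, the variable $G$ is UI with bounds depending only on $N$.

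\emph{A second dynamics.} Flip coordinate $i$ at rate $(1+G(i))/n$, with $G$ evaluated at the current word. This chain is reversible for the law of $(B,Y)$. Let $\pi_s$ be the posterior law of $Z$ given $B$ and the word at time $s$, and put $Q:=\pi_s(Z|B,y^i)/\pi_s(Z|B,y)$. Cancelling opposite probability flows across each edge shows that the rates $w/n$, where
\[
w:=(1+G)(1-Q)^+,
\]
produce the same joint law of $T$ and the word at each time. Let $V_s$ be the process with these rates, started at $Y$. The law of $(B,V_s)$ does not depend on $s$. The number of flips up to time $s\ge1$, divided by $s$, is UI with bounds depending only on $N$, by the same property of $G$.

\emph{The walk forgets these flips.} Fix $\bar s$ and $s\le\bar s$. Given the sample, the flips that produce $V_s$ have a density $\varphi$ with respect to the law of $F_{\bar s}$. The relative entropy is at most $\bar s(1+\E[(1+G)\log(1+G)])$, so $\varphi$ is UI. Obtain $V_s'$ from $V_s$ by running the ordinary walk for time $(k-1)\bar s$. With respect to the law of $F_{k\bar s}$, the combined flips have density
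\[
\E\Big[\frac1k\sum_{j=1}^k\varphi(F^{(j)})\,\Big|\,\sum_jF^{(j)}\Big],
\]
where the $F^{(j)}$ are independent versions of $F_{\bar s}$. This tends to one in $L^1$ as $k\to\infty$. Hence
\begin{equation}
(Y,T,B',V_s')\ \text{ and }\ (Y,T,B',Y_{k\bar s})\ \text{ merge in total variation.}
\label{eq:merge}
\end{equation}
Couple the two, and apply \eqref{eq:length} on the event that they differ. The conditional entropies of $T$ then differ by $o(k)$, so the sample $(V_s,T)$ has the same rate $\h(T)$. These statements hold when $s\le\bar s$ depends on $n$. The estimates below are therefore uniform in $s$ and may be integrated.

\emph{Entropy gain.} Let $\gamma_s:=\frac{\mathrm d}{\mathrm ds}H(Z|B,V_s)$ and $w^*:=(1+G)(Q-1)^+$. Computing with either set of rates, and exchanging $y$ with $y^i$,
\begin{equation}
\gamma_s=\E[(1+G)\log(1/Q)]=\E[w\log(1/Q)]=\E[w^*\log Q].
\end{equation}
The conditional mean of $\log(1/Q)$ given $(B,V_s,I)$ is a divergence. Moreover, $GQ$ is the ratio $G_0^T$ of the sample $(V_s,T)$. Thus
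\begin{equation}
\gamma_s\ge\E\log(1/Q)\ge\h(T)-\E\ell_0^B\ge f/2.
\label{eq:gain}
\end{equation}

\emph{The cost of revealing $B'$.} Put $\Gamma_s:=H(B'|T,V_s)-\log\theta\sum_{X\in B'}\E u(X,V_s)$ and $\hat b(T,V_s,I):=\E[g_{B'}-1|T,V_s,I]$. The rates do not depend on $B'$. So the derivative of $H(B'|T,V_s)$ is the mean of $w$ times the divergence between the posterior laws of $B'$ at $V_s$ and at $V_s^I$. The Donsker--Varadhan inequality with test function $-\log g_{B'}$ gives
\begin{equation}
\frac{\mathrm d\Gamma_s}{\mathrm ds}\ge-\E\big[w\log\big(1+\hat b(T,V_s^I,I)\big)\big]\ge-\E[w^*|\hat b|]\ge-\frac{\gamma_s}2-C\,\E[(1+G)\hat b^2;Q\ge1].
\label{eq:cost}
\end{equation}
For the last step, note that either $|\hat b|\le\frac12\log Q$ or $Q-1\le C|\hat b|$.

Since $\hat b=\E[b_0|T,V_s,I]$, the last expectation in \eqref{eq:cost} is at most $\E b_0^2+\E[\min\{G,GQ\}\,b_0^2]$. By \eqref{eq:merge}, $b_0$ is close in $L^1$ to the function $b_{k\bar s}$ evaluated at $(T,V_s',I)$. As $G$ is UI, we may make this replacement at an arbitrarily small cost. Then \eqref{eq:flip}, \eqref{eq:mart} and \eqref{eq:merge} give, as $k\to\infty$,
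\[
\E\big[GQ\,b_{k\bar s}(T,V_s',I)^2\big]=\E\,b_{k\bar s}\big(T,(V_s')^I,I\big)^2=\E\big[G^T_{k\bar s}\,b_{k\bar s}^2\big]+o(1).
\]
By \eqref{eq:hyp}, the last expectation in \eqref{eq:cost} is thus at most $2c_3f$. For small $c_3$, \eqref{eq:gain} and \eqref{eq:cost} give $\gamma_s+\mathrm d\Gamma_s/\mathrm ds\ge f/8$. Bounding $H(B'|V_s)$ by \eqref{eq:length},
\begin{equation}
H(Z|B,B',V_s)\ge H(Z|B,V_s)+H(B'|T,V_s)-H(B'|V_s)\ge fs/8-O(\log s).
\label{eq:linear}
\end{equation}

Suppose that the lists exist. By \eqref{eq:merge}, the list computed from $(B,B',V_s')$ misses $Z$ with probability at most $2\alpha$ when $k$ is large. On that event, apply \eqref{eq:length} at $V_s$, and bound the change of depth by the number of flips. If $\alpha$ is small in terms of $f$ and $N$, this gives $H(Z|B,B',V_s)\le fs/16+O(1)$, contrary to \eqref{eq:linear}.
\end{proof}

\subsection{Combining the lemmas}
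\begin{proposition}\label{prop:uncorr}
Under \eqref{eq:standing}, distinct members of any sample satisfy $\rho=0$ a.s.
\end{proposition}
\begin{proof}
Suppose not. After conditioning, Lemma~\ref{lem:weak} applies. Choose a small $\epsilon$, depending only on $\delta$ and $d_0$, obtain $\rho_1$, and set
\[
N:=\lceil K_0/\rho_1\rceil,\qquad f:=\frac{c_0}{4N},\qquad p_0:=\frac{c_2}{2(N+1)}.
\]
Next choose $\zeta$ small, take the sample of Lemma~\ref{lem:weak}, and form its star at a large time $t$. Write $A_j:=(X_1,\dots,X_j)$.

\emph{A decisive leaf.} Let $\pi^j_s$ be the posterior probability of the true center given $(A_j,Y_{t+s})$, and put $\pi_s^{-1}:=0$. Each posterior law is a reverse martingale in $s$, bounded in $\ell^2(\mathcal C_n)$. Hence $(\pi_s^j)_j$ is Cauchy in $L^2$ and converges in law to some $(\pi^j)_j$. By Lemma~\ref{lem:star}(b), $\E\pi^N\ge c_2$. So there is $j\in\{-1,\dots,N-1\}$ with $\PP(\pi^j=0<\pi^{j+1})\ge2p_0$. For some $\kappa>0$ and all large $s_0$, the event
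\[
\cA:=\{\pi^j_{s_0}<p_0/2,\ \pi_{s_0}^{j+1}>2\kappa\}
\]
has probability at least $p_0$.

We apply Lemma~\ref{lem:spread} to the sample $(Y_{t+s_0},Z,A_{j+1})$ conditioned on $\cA$. At most $1/\kappa$ codewords have unconditioned posterior probability above $\kappa$ given $(A_{j+1},Y_{t+s})$. If $s_0$ is large, the Cauchy property shows that this list misses $Z$ with conditional probability at most $\alpha(f,N)$ for all $s\ge s_0$. For a contradiction, it suffices to split $A_{j+1}$ into $B$ and $B'$ satisfying \eqref{eq:hyp}.

\emph{The first condition.} If $j\le0$, take $B$ empty, so that $\h(Z|B)=\h_1\ge f$. Otherwise, adjoin to the conditioned sample a copy $Z'$ of $Z$ given $(A_j,Y_{t+s_0})$. By the definition of $\cA$, we have $Z'=Z$ with probability at most $1/2$. Lemma~\ref{lem:tuple}(a) gives $\h(Z'|Z)\ge c_0/2$.

Let $B_l$ be $A_j$ without $X_l$. Conditioning on $\cA$ multiplies a conditional mutual information by at most $1/p_0$, up to a bounded term. By Lemma~\ref{lem:star}(a), $\h(X_l|Z)-\h(X_l|Z,B_l)$ is therefore $o(1)$ as $t\to\infty$. As in Han's inequality \cite{Han}, submodularity yields
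\[
\h(Z'|Z)-\h(Z'|Z,A_j)\le\sum_{l=1}^j\big[\h(X_l|Z)-\h(X_l|Z,Z',B_l)\big]\le\sum_{l=1}^j\h(Z'|B_l)+o(1).
\]
Also $\h(Z'|Z,A_j)\le\h(Z'|B_1)$ and $\h(Z'|B_l)=\h(Z|B_l)$. Hence some $B=B_l$ has $\h(Z|B)\ge f$. Its complement $B'$ in $A_{j+1}$ consists of two leaves.

\emph{The second condition.} Let $\psi:=g_{B'}-1$, viewed as a function of the coordinate, and let $V$ consist of $Z$, $B$ and the walk from time $t$ on. Before conditioning on $\cA$, the members of $B'$ are independent copies given $(Z,Y_t)$ even when $V$ is known. Put $b^*:=\E[\psi|V,\cA]$. Each function $b$ in \eqref{eq:hyp}, computed at a time $t+s$, is a conditional expectation of $b^*$.

Given $\cA$, the mean of $\av{(b^*)^2}$ equals the mean of $\av{\psi\psi'}$, where $\psi'$ comes from a copy of $B'$ given $V$ and $\cA$. By \eqref{eq:weak} and \eqref{eq:copy}, all pairs among the at most four leaves involved have $\rho\le\epsilon\rho_1$, except with probability $\sqrt{6\zeta}/p_0$. Lemma~\ref{lem:tuple}(b) gives
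\begin{equation}
\E[b^2|\cA]\le C\epsilon\rho_1+C\sqrt\zeta/p_0.
\label{eq:bsmall}
\end{equation}

It remains to insert the weight $G^T$. Use the inner product $\av{\phi\phi'}$, and let $\Sigma_t$ be the operator with kernel $\E[\psi(i)\psi(i')|Z,Y_t]$ in the unconditioned star. Define $\Sigma_{t+s}$ in the same way from leaves drawn at time $t+s$. The kernels are polynomials in conditional moments of a single leaf. By Lemma~\ref{lem:rates}(d), the mean Hilbert--Schmidt norm of $\Sigma_t-\Sigma_{t+s}$ is $o(1)$ as $t\to\infty$, uniformly in $s$.

Let $\Pi$ project onto the eigenvectors of $\Sigma_{t+s}$ with eigenvalue above $\zeta$. It is determined by $(Z,Y_{t+s})$ and has rank at most $\theta^4/\zeta$. For every $v$, Cauchy--Schwarz gives $\av{b^*v}^2\le\av{v\,\Sigma_tv}/\PP(\cA|V)$. Therefore
\[
\E\big[\av{(b-\Pi b)^2}\,\big|\,\cA\big]\le\E\big[\av{(b^*-\Pi b^*)^2}\,\big|\,\cA\big]\le(\zeta+o(1))/p_0.
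\]
Take a $\zeta$-net of the ball of radius $\theta^2$ in the range of $\Pi$, and clip its members to $[-\theta^2,\theta^2]$. This gives boundedly many bounded functions $\phi$ of $(Z,Y_{t+s},i)$, and $b$ is close in mean square to the nearest one. As $s\to\infty$, Lemma~\ref{lem:rates}(c) gives $\av{G^T\phi^2}\lesssim\theta\av{\phi^2}$ for all of them simultaneously. For large $s$, $G^T$ is UI with bounds depending only on $N$, by Lemma~\ref{lem:rates}(b). With \eqref{eq:bsmall}, the upper limit in \eqref{eq:hyp} is thus at most $C\epsilon\rho_1$ plus a term that can be made arbitrarily small by choosing $\zeta$ and then $t$. Since $f\ge\rho_1/C$, a small enough $\epsilon$ gives \eqref{eq:hyp}.
\end{proof}

\section{Main Result}
Let $c_n(r):=\PP(d(U,\mathcal C_n)\le r)$ be the fraction of the space covered at radius $r$.

\begin{theorem}\label{thm:cover}
Let $\mathcal C_n\subseteq\{\pm1\}^n$ have minimum distance at least $d_0n$ for some $d_0>0$. If $r_n/n\to\delta\in(0,1/2)$ and $\lambda_n(r_n)\to\lambda\in(0,\infty)$, then
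\begin{equation}
\limsup_{n\to\infty}c_n(r_n)\le1-\mathrm e^{-\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
It suffices to argue along an arbitrary free ultrafilter. Fix $k$, and obtain the uniform word $U'$ from $U$ by $k$ independent uniform flips. Only codewords of depth at most $k$ at $U$ can cover $U'$. By \eqref{eq:count}, their number and their depths are tight.

Almost surely, every subset $T$ of these codewords has $\av{g_T}=1$. Otherwise we could select a violating subset of fixed size on an event of positive probability, contrary to Proposition~\ref{prop:uncorr} and Lemma~\ref{lem:tuple}(b). These moments determine the joint law of the signs $\sigma_x$ at a uniform coordinate, which is therefore a product law. Given $U$, the depths thus perform independent random walks in the limit, with steps $+1$ and $-1$ having probabilities $1-\delta$ and $\delta$.

Let $q_k(u)$ be the probability that such a walk, started at $u$, is at most zero after $k$ steps, and put $q_x:=q_k(u(x,U))$. Then $\E\sum_xq_x=\lambda$, and Jensen's inequality gives
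\begin{equation}
1-c_n(r_n)=\E\prod_x(1-q_x)\ge\E\,\mathrm e^{-\sum_xq_x}-\E\sum_xq_x^2\ge\mathrm e^{-\lambda}-\lambda\sum_{u\in\mathbb Z}\theta^uq_k(u)^2.
\end{equation}
For $a\in(0,1)$, the Chernoff bound gives $q_k(u)\le\theta^{-au}\xi_a^k$, where $\xi_a:=(1-\delta)\theta^{-a}+\delta\theta^a<1$. Use $a=3/4$ for $u\ge0$ and $a=1/4$ for $u<0$. The last sum then tends to zero as $k\to\infty$.
\end{proof}

We return to the BSC, with $\delta,\theta,\omega,\eta$ as in the Introduction. Limits in $n$ are now ordinary limits. Put
\begin{equation}
\beta_n:=(1-1/\theta)\sqrt{2\pi n\delta(1-\delta)},\qquad v_{n,r}:=\theta^{r-\delta n}/\beta_n,
\end{equation}
and, for a function $\phi$ on $(0,\infty)$,
\begin{equation}
\Psi_n[\phi]:=(1-1/\omega)\,\beta_n^{-\eta}\,\mathrm e^{-nD(\delta\|p)}\sum_{r\in\mathbb Z}v_{n,r}^{-\eta}\,\phi(v_{n,r}).
\label{eq:Psi}
\end{equation}
In each case below, the sum is a continuous, positive, $1$-periodic function of $\delta n+\log_\theta\beta_n$.

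\begin{theorem}\label{thm:main}
Let $p\in(0,1/2)$.
\begin{itemize}
\item[(a)] If $R_{\rm cr}<R<C(p)$, then
\begin{equation}
p^\star_{\rm e}(n,R)=(1+o(1))\,\Psi_n[v-1+\mathrm e^{-v}].
\end{equation}
The average error probability of $\lceil\mathrm e^{nR}\rceil$ independent uniform codewords under maximum-likelihood decoding has the same asymptotics.
\item[(b)] If $C(p)<R<\log2$ and $0<d_0<\delta$, then the largest probability of correct decoding, among codes with at least $\mathrm e^{nR}$ codewords and minimum distance at least $d_0n$, equals $(1+o(1))\,\Psi_n[1-\mathrm e^{-v}]$.
\end{itemize}
\end{theorem}
\begin{proof}
Deleting the worst codewords, we may take $M=\lceil\mathrm e^{nR}\rceil$. Put $a_n:=(1-1/\omega)(2-2p)^n/M$. Summation by parts gives the probabilities of correct and incorrect maximum-likelihood decoding:
\begin{equation}
p_{\rm c}=a_n\sum_{r\ge0}\omega^{-r}c_n(r),\qquad p_{\rm e}=a_n\sum_{r\ge0}\omega^{-r}\big(\lambda_n(r)-c_n(r)\big).
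\label{eq:sums}
\end{equation}
Here repeated codewords are counted with multiplicity in $\lambda_n$, and all terms are nonnegative.

Let $r_n$ be the least radius with $\lambda_n(r_n)\ge1$. Stirling's formula gives $r_n=\delta n+O(\log n)$. For $r=r_n+k$ with $k$ fixed, it also gives
\[
\lambda_n(r)\sim v_{n,r},\qquad a_n\omega^{-r}\sim(1-1/\omega)\,\beta_n^{-\eta}\,\mathrm e^{-nD(\delta\|p)}\,v_{n,r}^{-\eta}.
\]
By \eqref{eq:count}, $\lambda_n(r_n+k)=O(\theta_n^k)$ uniformly in $k$. It suffices to consider subsequences along which $\lambda_n(r_n)$ converges.

\emph{Part (a).} Here $\theta<\omega<\theta^2$. For the random ensemble, $\E c_n(r)=1-(1-\lambda_n(r)/M)^M$, so $\lambda_n(r)-\E c_n(r)\le\min\{\lambda_n(r),\lambda_n(r)^2\}$. Dominated convergence in \eqref{eq:sums} gives the stated asymptotics for the ensemble, and hence the upper bound on $p_{\rm e}^\star$.

Now take an optimal code, and choose $d_0>0$ with $-d_0\log(2p)<D(\delta\|p)$. Two codewords at distance $d$ have error probabilities whose sum is at least $(2p)^d$. So a maximal family of disjoint pairs at distance below $d_0n$ has at most $Mp_{\rm e}^\star(2p)^{-d_0n}=o(M)$ members. Deleting these pairs leaves $(1-o(1))M$ codewords, with minimum distance at least $d_0n$ and error probability at most $(1+o(1))p^\star_{\rm e}$. Apply Theorem~\ref{thm:cover} to this code at each radius $r_n+k$, and use Fatou's lemma in \eqref{eq:sums}.

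\emph{Part (b).} Here $1<\omega<\theta$. Since $c_n(r)\le\min\{1,\lambda_n(r)\}$, the upper bound follows from Theorem~\ref{thm:cover} and dominated convergence. For the lower bound, draw a random code and delete every codeword that is at distance less than $d_0n$ from another. Because $d_0<\delta$, an expected fraction $o(1)$ is deleted, which lowers $\E c_n(r)$ by $o(\lambda_n(r))$. For the same reason, the code can be completed greedily to $M$ codewords with minimum distance at least $d_0n$. This only increases $c_n(r)$. Fatou's lemma completes the proof.
\end{proof}

\section{Examples}
\subsection{The gap to sphere packing}
The sphere packing bound results from using $c_n(r)\le\min\{1,\lambda_n(r)\}$ in \eqref{eq:sums}. In the range of Theorem~\ref{thm:main}(a), it is asymptotic to $\Psi_n[(v-1)^+]$. Every code therefore exceeds it by a factor bounded away from one. If each of the two periodic sums is averaged over its period, the ratio of the averages is
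\begin{equation}
\frac{\int_0^\infty v^{-\eta-1}(v-1+\mathrm e^{-v})\,\mathrm dv}{\int_0^\infty v^{-\eta-1}(v-1)^+\,\mathrm dv}=\Gamma(2-\eta),
\end{equation}
where $\Gamma$ is Euler's gamma function. This ratio tends to one at capacity and diverges at the critical rate. In the range of Theorem~\ref{thm:main}(b), the corresponding ratio for $1-\mathrm e^{-v}$ and $\min\{1,v\}$ is again $\Gamma(2-\eta)$, which is now less than one.

\subsection{Covering codes}
Suppose that codes of linear minimum distance have covering radius at most $r_n$, where $r_n/n\to\delta\in(0,1/2)$. The sphere covering bound gives $\lambda_n(r_n)\ge1$. Theorem~\ref{thm:cover} gives $\lambda_n(r_n)\to\infty$, since a bounded subsequence would leave a positive fraction of the space uncovered.

\section{Concluding Remarks}
Strictly between the critical rate and capacity of the BSC, no code improves on the random ensemble by a constant factor. The whole gap between the two classical bounds lies on the sphere packing side.

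Below capacity, an optimal code has few close pairs of codewords, because each such pair has too large an error probability. This expurgation is unavailable at and above capacity, and we have not shown that Theorem~\ref{thm:main}(b) holds for unrestricted codes. The proof also gives no rate for the $o(1)$ terms, and it does not treat the critical rate itself or channels other than the BSC.

\end{document}
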